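\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage[centertags]{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mc}{\operatorname{mincut}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\begin{document}
\title{The Single Source $k$ Terminal Network\\ with Routed Private Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source in a directed network of noiseless links sends a common message
to $k$ terminals and a private message to each. For $k=2$, Ramamoorthy and
Wesel showed that nothing is lost by routing the private messages and
coding only the common one. We ask how much this scheme can lose, against
arbitrary codes, when $k$ is larger. If the private rates must be kept,
the worst-case loss in the common rate is a factor of exactly $k-1$. If
the common rate must be kept, the worst-case loss in total private rate is
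exactly $k-2$ times the common rate. If all rates are scaled together, the
worst-case factor is $2-\sqrt{2/k}+O(k^{-3/4})$. The last bound does not
follow from the cut conditions and rests on an entropy inequality for
layers of cuts. The lower bounds use binary linear codes on acyclic
networks with a single private message.
\end{abstract}

\section{Introduction}
Ahlswede {\it et al.} \cite{al} proved that a source can deliver one
message to several terminals at any rate that each terminal could receive
alone, provided that nodes may combine their inputs. Linear combinations
are enough for this, by the work of Li {\it et al.} \cite{lc} and of
Koetter and M\'edard \cite{km}. If instead every terminal wants a message
of its own, the problem is an ordinary flow problem and routing is
optimal.

Networks that carry both kinds of traffic are less well understood. With
two terminals the cut conditions describe the capacity region. This was
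found independently by Erez and Feder \cite{ef}, Ngai and Yeung \cite{ny},
and Ramamoorthy and Wesel \cite{rw}. The path re-routing argument of
\cite{rw} reaches every point of the region by routing the private
messages and multicasting the common message on the edges that remain. We
call this scheme {\it separation}. For more terminals, examples of Yeung
\cite[Ch.~15]{yeung} show that the cut conditions need not be sufficient,
and that it can be suboptimal to code messages separately. Salimi {\it et
al.} \cite{slc} strengthened the cut conditions by combining several cuts
through submodularity. Capacity regions for classes of combination
networks appear in \cite{tian}, \cite{slc}, \cite{spd}. Restrictions on
which {\it nodes} may code were studied in \cite{cz}, \cite{cg}.

Separation makes sense for any number $k$ of terminals, and its rates can
be computed by a linear program. In this paper we ask how far it can fall
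below the best code. We have not found this question in the literature.
Time sharing shows that half of any achievable rate vector can be
delivered by separation. We find the exact worst-case loss when either the
private rates or the common rate must be preserved. For proportional
scaling we find the loss up to an error $O(k^{-3/4})$. None of these
results requires a description of the capacity region.

Our positive result for cut conditions builds on the theorem of \cite{rw}.
We compare flows with codes through length functions, as Agarwal and
Charikar \cite{ac} did for multicast (see also \cite{ky}), and like
\cite{slc} we use the fact that different cuts all determine the common
message. The new ingredients are an inequality that tracks conditional
entropy across successive distance layers, and a family of networks in
which common bits move from one private path to another without taking
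capacity from them.

\section{Problem Formulation}
Let $G=(V,E)$ be a finite directed graph with unit capacity edges.
Parallel edges and cycles are allowed. There is a source $S$, from which
every node is reachable, and there are $k\ge2$ further nodes
$T_1,\dots,T_k$, the terminals. The source holds independent uniform
messages $X_0,X_1,\dots,X_k$, and $T_i$ wants $(X_0,X_i)$.

A code of block length $n$ sends at most $n$ bits on each edge, in a fixed
order. Each bit is a function of what its sender has already received, and
of the messages if the sender is $S$. The vector $\bH=(H_0,\dots,H_k)$ is
{\it achievable} if there are codes in which $X_i$ has $nH_i+o(n)$ bits
and the probability of error tends to zero. Write $\mc(S,T_A)$ for the
least number of edges separating $S$ from all $T_i$ with $i\in A$. An
achievable vector obeys the {\it cut conditions}
\begin{equation}\label{cut}
\mc(S,T_A)\ \ge\ H_0+\sum_{i\in A}H_i
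\qquad(\emptyset\ne A\subseteq\{1,\dots,k\}).
\end{equation}

A nonnegative vector $(r_0,\dots,r_k)$ is {\it separable} if for each $i$
there are flows $f_i$ and $g_i$ from $S$ to $T_i$, of values $r_0$ and
$r_i$, with
\begin{equation}\label{sep}
f_i(e)+\sum_{j=1}^k g_j(e)\le1\qquad(1\le i\le k,\ e\in E).
\end{equation}
The flows may be fractional. The private messages travel along the $g_j$,
and by \cite{al} the unused capacity supports a coded multicast at rate
$r_0$. The separable vectors form a compact convex set.

The {\it price of separation} $\rho_k$ is the least $\rho$ such that
$\bH/\rho$ is separable whenever $\bH$ is achievable in a network with $k$
terminals. The result of \cite{rw} gives $\rho_2=1$. We write
$y^+=\max(y,0)$ and
\[
\Phi(x)=x-1+e^{-x}.
\]
On $[0,\infty)$ the function $\Phi$ is convex and increasing, and
$\Phi(x)\sim x^2/2$ as $x\to0$.

\section{Results}
Our first theorem gives the worst-case trade-off between common and
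private rate.

\begin{theorem}\label{t1}
{\it Suppose that $\bH$ satisfies (\ref{cut}), and let $0\le r_0\le H_0$.
There is a separable vector $(r_0,r_1,\dots,r_k)$ with $r_i\le H_i$ for
all $i$ and
\begin{equation}\label{loss}
\sum_{i=1}^k(H_i-r_i)\ \le\ \bigl((k-1)r_0-H_0\bigr)^+ .
\end{equation}
If $\bH$ and $r_0$ are integral, the flows can be chosen integral.

Conversely, let $k\ge3$ and $\varepsilon>0$. There is an acyclic network
in which a binary linear code achieves a vector $\bH=(H_0,0,\dots,0,H_k)$
with $H_0=1$, while every separable vector satisfies
\[
H_k-r_k\ \ge\ (k-1-\varepsilon)r_0-H_0 .
\]}
\end{theorem}

Thus all private rates can be kept with $r_0=H_0/(k-1)$, and the common
rate can be kept at a total private cost of $(k-2)H_0$. Neither constant
can be improved, even for vectors that are known to be achievable. For
$k=2$ both losses vanish. The next theorem is the main result.

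\begin{theorem}\label{t2}
{\it For every $k\ge2$,
\[
\rho_k\ \le\ 1+\frac{2k}{(1+\sqrt{2k})^2}.
\]
As $k\to\infty$,
\[
\rho_k\ =\ 2-\sqrt{2/k}+O(k^{-3/4}).
\]
The lower bound holds already for acyclic networks, binary linear codes
and a single private message.}
\end{theorem}

If the private rate is small, an additive loss of $(k-2)H_0$ promises
nothing, and under the cut conditions alone nothing may be left. The
existence of a code does promise something.

\begin{theorem}\label{t3}
{\it If $(H_0,0,\dots,0,H_k)$ is achievable and $H_0>0$, then
$(H_0,0,\dots,0,r^*)$ is separable, where
\[
r^*=kH_0\,\Phi\!\left(\frac{H_k}{kH_0}\right).
\]
Conversely, let $\omega=\omega(k)$ satisfy $\omega\to\infty$ and
$\omega/k\to0$ as $k\to\infty$. There are acyclic networks with $k$
terminals and achievable vectors of this form, with $H_k/H_0\sim\omega$,
in which the largest private rate that is separable together with $H_0$ is
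$(1+o(1))r^*\sim H_k^2/(2kH_0)$.}
\end{theorem}

The proofs need four lemmas. The first is a one-step form of the
re-routing idea in \cite{rw}, which is closely related to Pym's linkage
theorem \cite{pym}. Suppose that some edge-disjoint paths starting at $S$
have been {\it reserved}. The other edges form the {\it free graph}. To
{\it release} a path is to return its edges to the free graph.

\begin{lemma}\label{release}
If the maximum flow from $S$ to a node $T$ is smaller in the free graph
than in $G$, then releasing a suitable path increases it.
\end{lemma}
\emph{Proof :-}
Take an integral maximum flow in the free graph and an augmenting path $Q$
for it in $G$. Then $Q$ uses a reserved edge. Let $e$ be the last such
edge, and release the reserved path through $e$. Following that path from
$S$ through $e$, and then the rest of $Q$, gives an augmenting walk in the
new free graph. \done

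Next, give each terminal $T_i$ a length function
$\ell_i:E\to\mathbb{Z}_{\ge0}$, and put $\ell=\sum_i\ell_i$. Let $d_i$ be
the distance from $S$ to $T_i$ under $\ell_i$. Let $a_i$ be the same
distance under $\ell$, and let $C=\sum_e\ell(e)$.

\begin{lemma}\label{dual}
A nonnegative vector $(r_0,\dots,r_k)$ is separable if and only if, for
every choice of lengths,
\begin{equation}\label{len}
r_0\sum_{i=1}^k d_i+\sum_{i=1}^k r_ia_i\ \le\ C .
\end{equation}
\end{lemma}
\emph{Proof :-}
By linear programming duality, (\ref{sep}) can be met by flows of the
given values if and only if every nonnegative combination of its
constraints can be met. Give constraint $(i,e)$ the weight $\ell_i(e)$.
The combined right side is $C$. The combined left side is least when $f_i$
follows a shortest path under $\ell_i$ and $g_i$ follows one under $\ell$,
and it then equals the left side of (\ref{len}). Integral weights suffice
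by continuity and homogeneity. \done

A code may violate (\ref{len}). The third lemma limits the violation. Its
idea is that a cut in front of $T_i$ spends $H_0$ on the common message,
and only its remaining capacity can supply private information to the
edges behind it.

\begin{lemma}\label{entropy}
Let $\bH$ be achievable with $H_0>0$. Choose lengths for which
$P=\sum_{i=1}^kH_ia_i$ is positive, and let
$D=\max\{a_i: i\ge1,\ H_i>0\}$. Then
\begin{align}
C&\ \ge\ DH_0+P,\label{e1}\\
C&\ \ge\ H_0\sum_{i=1}^kd_i+kDH_0\,\Phi\!\left(\frac{P}{kDH_0}\right).
\label{e2}
\end{align}
\end{lemma}
\emph{Proof :-}
Replace each edge $e$ with $\ell(e)>0$ by a path of $\ell(e)$ edges, and
give $\ell_i(e)$ of them the color $i$. An edge of color $i$ has length
one under $\ell_i$ and zero under the other length functions. This changes
none of $C,d_i,a_i$. The vector $\bH$ remains achievable, since the new
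nodes can forward what they receive. If $E_i$ is the set of edges of color
$i$, then $C=\sum_i|E_i|$.

Let $Y_F$ be everything sent on an edge set $F$. Pass to a subsequence of
the codes along which the normalized conditional entropy
\[
z(F)=\lim_n \tfrac1n\,\mathsf{H}(Y_F\mid X_0)
\]
exists for every $F$. The function $z$ is subadditive and
$0\le z(F)\le|F|$. For a node set $U$ not containing $S$, let $\delta U$
be the set of edges entering $U$. By induction on the order of
transmissions, $Y_{\delta U}$ determines everything received in $U$. Hence
\begin{equation}\label{p1}
z(F)\le z(\delta U)\quad\text{if every edge of $F$ has its head in $U$.}
\end{equation}
If $U$ contains a terminal, Fano's inequality and the independence of the
messages also give
\begin{equation}\label{p2}
|\delta U|\ge H_0+z(\delta U),\qquad
z(\delta U)\ge\sum_{j:\,T_j\in U}H_j .
\end{equation}

Let $a(v)$ be the distance from $S$ to $v$ under $\ell$, and put
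$A_b=\delta\{v:a(v)\ge b\}$ for $1\le b\le D$. Each edge of $A_b$ is
colored and has its head at distance exactly $b$, so these sets are
disjoint. Summing (\ref{p2}) over $b$ gives $\sum_bz(A_b)\ge P$ and proves
(\ref{e1}). Now set
\[
P_i=\sum_{b=1}^Dz(A_b\cap E_i).
\]
Then $P_i\le|E_i|$, and $\sum_iP_i\ge P$ by subadditivity.

Fix $i$, and let $p(v)\le a(v)$ be the distance from $S$ to $v$ under
$\ell_i$. Let $N_t$ count the edges of $E_i$ whose heads have $p\le t$,
and put $u_t=P_i-N_t$. For $1\le t\le d_i$ the cut
$B_t=\delta\{v:p(v)\ge t\}$ separates $S$ from $T_i$. Its edges have color
$i$ and their heads have $p=t$. By (\ref{p2}),
\begin{equation}\label{step}
u_t\ \le\ u_{t-1}-|B_t|\ \le\ u_{t-1}-H_0-z(B_t).
\end{equation}

Suppose also that $t\le D$. Split each $A_b\cap E_i$ according to whether
the head of an edge has $p<t$ or $p\ge t$. The first parts contain at most
$N_{t-1}$ edges in all. The second part is empty for $b<t$, because
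$p\le a$. For each of the other $D-t+1$ values of $b$ its $z$-value is at
most $z(B_t)$, by (\ref{p1}). Therefore $u_{t-1}\le(D-t+1)z(B_t)$, and
(\ref{step}) yields
\begin{equation}\label{rec}
u_t\ \le\ \frac{D-t}{D-t+1}\,u_{t-1}-H_0
\qquad(1\le t\le\min(D,d_i)).
\end{equation}

The sequence $u_0,\dots,u_{d_i}$ decreases. Let $\tau$ be the number of
indices $1\le t\le d_i$ with $u_t\ge0$. We have $\tau<D$, since
(\ref{rec}) gives $u_D<0$ whenever $D\le d_i$. If $\tau\ge1$, divide
(\ref{rec}) by $D-t$ and sum over $t\le\tau$ to obtain
\[
0\ \le\ \frac{u_\tau}{D-\tau}
\ \le\ \frac{P_i}{D}-H_0\sum_{t=1}^{\tau}\frac1{D-t}
\ \le\ \frac{P_i}{D}-H_0\ln\frac{D}{D-\tau}.
\]
With $x_i=P_i/(DH_0)$ this says that $\tau\le D(1-e^{-x_i})$, which is
also true when $\tau=0$.

We claim that $|E_i|\ge P_i+H_0(d_i-\tau-1)$. If $\tau=d_i$, this follows
from $|E_i|\ge P_i$. Otherwise $u_{\tau+1}<0$, so (\ref{step}) gives
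$u_{d_i}\le-H_0(d_i-\tau-1)$, and we use
$|E_i|\ge N_{d_i}=P_i-u_{d_i}$. Substituting the bound on $\tau$,
\[
|E_i|\ \ge\ H_0d_i+DH_0\,\Phi(x_i)-H_0 .
\]
Sum over $i$. As $\Phi$ is convex and increasing, we obtain (\ref{e2})
with an extra term $-kH_0$ on the right. Apply this to the lengths
$M\ell_i$, divide by $M$, and let the integer $M$ tend to infinity. The
extra term disappears. \done

We now describe the networks for the lower bounds. They depend on positive
integers $h,R,L$, and on a {\it depth} $q_i\ge0$ for each terminal $T_i$
with $2\le i\le k-1$.
\begin{enumerate}
\item A {\it lane} is a path from $S$ to $T_k$ with $L$ {\it main} edges
$e_1,\dots,e_L$. We say that $e_b$ is at {\it position} $b$. The other
edges of the lane join $S$ to the tail of $e_1$, the head of $e_b$ to the
tail of $e_{b+1}$, and the head of $e_L$ to $T_k$. There are $h$ {\it
clear} lanes and $R$ {\it private} lanes, which share only $S$ and $T_k$.
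On each clear lane, the head of $e_L$ is also joined to $T_1$.
\item A terminal of depth zero receives $h$ edges directly from $S$.
\item A terminal $T_i$ of positive depth has one {\it chain} for each
$s=1,\dots,h$. A chain is specified by a position $b\ge2$ and a list of
$q_i$ distinct private lanes, and it has its own nodes
$v_0,\dots,v_{q_i}$. The head of $e_{b-1}$ on clear lane $s$ is joined to
$v_0$, and $v_{q_i}$ is joined to $T_i$. On the $j$th lane of the list we
add the three edges
\[
v_{j-1}\to\operatorname{tail}(e_b),\qquad
\operatorname{head}(e_{b-1})\to v_j,\qquad
\operatorname{head}(e_b)\to v_j .
\]
This edge $e_b$ is called a {\it hop of rank $j$ for $T_i$}.
\end{enumerate}
A {\it run of rank $j$ for $T_i$} is a sequence of consecutive main edges
on a private lane, of which the first $j$ are not hops and the rest are
hops of rank $j$ for $T_i$. The network is {\it admissible} if no edge is
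a hop in two chains, and some family of pairwise disjoint runs contains
all the hops.

\begin{lemma}\label{lanes}
An admissible network is acyclic, and a binary linear code achieves
$(h,0,\dots,0,R)$ in it. Every separable vector satisfies
\begin{equation}\label{lanebound}
r_0\Bigl(1+\frac1L\sum_{i=2}^{k-1}q_i\Bigr)+r_k\ \le\ h+R .
\end{equation}
\end{lemma}
\emph{Proof :-}
Let stage $b$ consist of the endpoints of the main edges at position $b$
and the nodes of the chains at position $b$. No edge leads to an earlier
stage, and the edges within a stage form node-disjoint paths. No edge
enters $S$ or leaves a terminal. So the network is acyclic.

The source puts the common bit $\xi_s$ on clear lane $s$, and one private
bit on each private lane. Every intermediate node sends the modulo-two sum
of its inputs on all its outgoing edges. In a chain with index $s$, the
node $v_0$ holds $\xi_s$. If $v_{j-1}$ holds $\xi_s$, then the bits on
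$e_{b-1}$ and $e_b$ in the $j$th lane differ by $\xi_s$, so $v_j$ holds
$\xi_s$ too. Hence every terminal receives all the common bits. Each
private lane delivers its own bit plus a fixed sum of common bits, which
$T_k$ can subtract.

For (\ref{lanebound}), fix a family of runs as in the definition. Give
$\ell_i$-length one to the edges in the runs for $T_i$, and
$\ell_1$-length one to all other main edges. All remaining lengths are
zero, so $C=L(h+R)$. To bound a distance from below we exhibit a
potential, that is, a nonnegative function on the nodes which vanishes at
$S$ and rises along each edge by at most its length. Nodes not mentioned
have potential zero.
\begin{itemize}
\item[a)] For $\ell$, give the tail and head of every $e_b$ the values
$b-1$ and $b$. Give every node of a chain at position $b$ the value $b-1$,
and give $T_k$ the value $L$. Only main edges raise the potential, so
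$a_k\ge L$.
\item[b)] For $\ell_1$, use the same values on the inner nodes of the
clear lanes, and give $T_1$ the value $L$. No edge enters an inner node of
a clear lane from outside that lane, so $d_1\ge L$.
\item[c)] For $\ell_i$ with $2\le i\le k-1$, consider the $t$th edge of a
run of rank $j$ for $T_i$. Give its head the value $\min(t,j)$ and its
tail one less. In the chains of $T_i$ give $v_j$ the value $j$, and give
$T_i$ the value $q_i$. A tail of positive potential is entered from the
preceding head of its run, and from $v_{j-1}$ if the edge is a hop.
Neither edge raises the potential. For $j\ge1$ the node $v_j$ is entered
from the heads of the $(t-1)$th and $t$th edges of a run of rank $j$, where
$t>j$. Both have value $j$. Thus $d_i\ge q_i$.
\end{itemize}
Lemma \ref{dual}, divided by $L$, gives (\ref{lanebound}). \done

We use two admissible families. In $\mathcal{N}(m,q,h)$ we take $L=q+h$
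and $R=mq$. There are $m$ terminals of depth $q$, each with its own private
lanes numbered $1,\dots,q$. The chain with index $s$ has position $q+s$
and visits these lanes in order. On lane $j$, the positions
$q-j+1,\dots,L$ form a run of rank $j$.

The first $q-j$ positions of lane $j$ are still unused, and
$\mathcal{N}^+(m,q,h)$ fills them with terminals of depth one. For each
$w=1,\dots,q-2$, take the $m$ lanes numbered $q-w-1$ and form as many
disjoint groups of $\lceil h/w\rceil$ lanes as possible. Each group serves
one new terminal. Its $h$ hops are placed at positions $2,\dots,w+1$ in
increasing order, one lane after another. They lie in runs of rank one
that begin at position $1$ and miss the earlier runs. The number of new
terminals is
\begin{equation}\label{J}
J=\sum_{w=1}^{q-2}\left\lfloor\frac{m}{\lceil h/w\rceil}\right\rfloor .
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{t1}} :-\\
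Assume first that $\bH$ and $r_0$ are integral. Joining the terminals to
an auxiliary sink and applying the max-flow min-cut theorem gives the
following consequence of (\ref{cut}).
\begin{itemize}
\item[(F)] If $c_1,\dots,c_k$ are nonnegative integers with sum at most
$H_0$, there is a family of edge-disjoint paths from $S$, of which
$H_i+c_i$ end at $T_i$ for each $i$.
\end{itemize}

The case $k=2$ is the theorem of \cite{rw}, which we need in this form:
one can reserve $H_1$ paths to $T_1$ and $H_2$ paths to $T_2$ so that the
free graph has a flow of value $H_0$ to each terminal. For completeness we
derive it from Lemma \ref{release}. By (F) we can reserve $H_0+H_1$ paths
to $T_1$ and leave a flow of value $H_2$ to $T_2$. Releasing $H_0$
suitable paths gives a free graph with a flow of value $H_0+H_2$ to $T_2$.
The released paths form a flow of value $H_0$ to $T_1$. Inside this graph,
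reserve $H_0+H_2$ paths to $T_2$, and release $H_0$ of them so as to
restore the flow to $T_1$. These released paths form the required flow to
$T_2$.

For general $k$, choose integers $c_2,\dots,c_k$ in $[0,r_0]$ whose sum is
$c=\min(H_0,(k-1)r_0)$. Note that $c\ge r_0$. Add a node $T'$ with
$H_j+c_j$ incoming edges from $T_j$ for each $j\ge2$, and let $M$ be the
total number of these edges. By (\ref{cut}) and (F),
\[
\mc(S,T_1)\ge r_0+H_1,\qquad \mc(S,T')=M,\qquad
\mc(S,(T_1,T'))\ge H_1+M .
\]
Apply the two terminal result to $T_1$ and $T'$ with rates
$(r_0,H_1,M-r_0)$. The reserved paths to $T'$ and the free flow to $T'$
together use all $M$ new edges. Now delete $T'$. There remain $H_1$
reserved paths to $T_1$ and a free flow of value $r_0$ to $T_1$. For each
$j\ge2$ there remain $n_j$ reserved paths to $T_j$ and a free flow of
value $m_j$ to $T_j$, where
\[
n_j+m_j=H_j+c_j,\qquad m_j\le r_0 .
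\]
If $n_j>H_j$, release $n_j-H_j$ of these paths and add them to the free
flow to $T_j$. Then $m_j$ becomes $c_j$ and the displayed relations still
hold. So we may assume that $n_j\le H_j$ for all $j\ge2$.

For each $j\ge2$ in turn, Lemma \ref{release} raises the free flow to
$T_j$ to $r_0$ by releasing at most $r_0-m_j$ paths. A release never
lowers the maximum flow to another terminal. The private messages use the
paths that are still reserved, and their total shortfall is at most
\[
\sum_{j=2}^k\bigl[(H_j-n_j)+(r_0-m_j)\bigr]
=\sum_{j=2}^k(r_0-c_j)=(k-1)r_0-c .
\]
This is (\ref{loss}). For real rates, replace each edge by $N$ parallel
copies and apply the integral result to the rates $\lfloor NH_i\rfloor$
and $\lfloor Nr_0\rfloor$. Divide by $N$ and take a limit point.

For the converse take $\mathcal{N}(k-2,q,1)$. Here $H_0=1$,
$H_k=(k-2)q$ and $L=q+1$, so (\ref{lanebound}) reads
\[
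H_k-r_k\ \ge\ \Bigl(k-1-\frac{k-2}{q+1}\Bigr)r_0-H_0 .
\]
It suffices to choose $q$ large. \done

\noindent\textbf{Proof of Theorems \ref{t2} and \ref{t3}} :-\\
We begin with the guarantees. Let $\bH$ be achievable. If $H_0=0$, it is
separable by Theorem \ref{t1}, so assume that $H_0>0$. By Lemma
\ref{dual} we only have to verify (\ref{len}) for each choice of lengths.
If $P=0$, the inequality needed for either theorem follows from
$H_0\sum_id_i\le C$, which holds because $(H_0,0,\dots,0)$ is separable.

Suppose that $P>0$, and put $y=P/(kDH_0)$. Lemma \ref{entropy} gives
\[
H_0\sum_id_i+P\ \le\ C+kDH_0(1-e^{-y}),\qquad C\ \ge\ DH_0(1+ky).
\]
Since $1-e^{-y}\le y/(1+y/2)$ and $1/y+ky/2\ge\sqrt{2k}$, we get
\[
\frac{H_0\sum_id_i+P}{C}\ \le\ 1+\frac{ky}{(1+y/2)(1+ky)}
\ \le\ 1+\frac{k}{k+\frac12+\sqrt{2k}}
\ =\ 1+\frac{2k}{(1+\sqrt{2k})^2}.
\]
This is the upper bound in Theorem \ref{t2}, and it equals
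$2-\sqrt{2/k}+O(1/k)$. In the setting of Theorem \ref{t3} we have $D=a_k$
and $P=H_kD$. Then (\ref{e2}) says that $H_0\sum_id_i+r^*a_k\le C$, as
required.

For the converses let $\omega\to\infty$ and $\omega/k\to0$, and set
\[
q=\bigl\lfloor\sqrt{k/\omega}\bigr\rfloor,\qquad
h=\lfloor qk/\omega\rfloor,\qquad x=q/h,\qquad
m=\left\lfloor\frac{k-2}{1+qx}\right\rfloor .
\]
Then $q\to\infty$, $x=(\omega/k)(1+O(1/q))$, $qx=O(1/q)$ and
$m=k(1+O(1/q))$. The $w$th term of (\ref{J}) lies between
$(mw/h)(1-x)-1$ and $mw/h$. Hence $J\le mqx/2$ and
\begin{equation}\label{Jest}
J=\frac{mqx}{2}\Bigl(1+O\bigl(\tfrac1q+\tfrac1\omega\bigr)\Bigr).
\end{equation}
The network $\mathcal{N}^+(m,q,h)$ therefore has $m+J+2\le k$ terminals.
Add terminals of depth zero to make exactly $k$. By Lemma \ref{lanes} a
binary linear code achieves $H_0=h$ and $H_k=mq$, so that
$H_k/H_0=mx\sim\omega$. Every separable vector satisfies
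\begin{equation}\label{final}
r_0\Bigl(1+\frac{mq+J}{q+h}\Bigr)+r_k\ \le\ h+mq .
\end{equation}

Putting $r_0=h$ in (\ref{final}) and using (\ref{Jest}) gives
\[
r_k\ \le\ \frac{mqx-J}{1+x}\ \sim\ \frac{mqx}{2}\ \sim\
\frac{H_k^2}{2kH_0}\ \sim\ r^* ,
\]
which completes Theorem \ref{t3}.

For Theorem \ref{t2} take $\omega=\sqrt{2k}$, so that $q$ has order
$k^{1/4}$. Each of $x/2$, $J/(mq)$ and $1/(mx)$ is then
$1/\sqrt{2k}+O(k^{-3/4})$. Putting $(r_0,r_k)=(h,mq)/\rho_k$ in
(\ref{final}) gives
\[
\rho_k\ \ge\ 1+\frac{1+J/(mq)}{(1+x)\bigl(1+1/(mx)\bigr)}
\ =\ 2-\sqrt{2/k}+O(k^{-3/4}).
\]
\done

The guarantees in Theorems \ref{t2} and \ref{t3} cannot be obtained from
the cut conditions. To see this, extend the three terminal example of
\cite{yeung} as follows. Join $S$ to each of $T_1,\dots,T_{k-1}$ by one
edge, and join each of these terminals to $T_k$ by one edge. The vector
$(1,0,\dots,0,k-2)$ satisfies (\ref{cut}), but every separable vector has
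$(k-1)r_0+r_k\le k-1$. At full common rate no private rate is left. Under
proportional scaling the vector must be divided by $2-1/(k-1)$, which
exceeds $\rho_k$ for large $k$.

That factor is the worst possible for a vector satisfying (\ref{cut}).
Indeed, $(H_0/(k-1),H_1,\dots,H_k)$ is separable by Theorem \ref{t1}, and
so is $(H_0,0,\dots,0)$. Their convex combination with weight
$(k-1)/(2k-3)$ on the first is $\frac{k-1}{2k-3}\bH$. In particular
$\rho_3\le3/2$. On the other hand, (\ref{lanebound}) for
$\mathcal{N}(1,1,1)$, which is essentially the butterfly of \cite{al} with
a third terminal attached, gives $\rho_3\ge5/4$.

\section{Conclusion}
Routing the private messages and coding only the common one is optimal for
two terminals, and can be suboptimal for every larger number. We
determined its worst-case loss exactly when either kind of traffic has
priority, and showed that the price under proportional scaling is
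$2-\sqrt{2/k}+O(k^{-3/4})$. In the first case the cut conditions predict
the loss against the best code correctly. In the second they overestimate
it for large $k$. The exact value of $\rho_k$ for fixed $k\ge3$ is not
determined here.

\end{document}
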